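# Minimax rates for continuous treatment effects when the nuisance fits have seen the data

Claude

*Autonomous unpublished manuscript*

**Summary.** Kennedy et al. (2017) estimate a twice differentiable dose-response curve at rate $n^{-2/5}+rs$, where $r$ and $s$ are the errors of a fitted treatment density and outcome regression. The fits may reuse the sample if they lie in classes with finite uniform entropy integrals. We ask whether any estimator that sees only the sample and the two fitted functions can do with less. For bounded outcomes, treatment densities bounded above and away from zero, and uniform errors $r,s\ge n^{-2/5}$, we find the minimax risk at an interior dose, up to constants, for every entropy bound. If the bound has a divergent integral, no estimator retains the rate $n^{-2/5}$, even when $rs=o(n^{-2/5})$. With no entropy bound the risk is of order $\min(r,s)$. For entropy $x^{-p}$ at radius $x$, and $r=s=n^{-1/5}$, the rate $n^{-2/5}$ is attainable at a dose exactly when $p<2$. The threshold falls to $4/3$ under bracketing entropy, and rises to $5/2$ for integrated error.

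## 1. Introduction

The effect of a continuous treatment is described by a curve $\theta(a)$, the mean outcome if everyone received dose $a$. In observational studies it is usually estimated with the help of two fitted nuisance functions, a conditional treatment density and an outcome regression. Kennedy, Ma, McHugh and Small (2017), henceforth KMMS, combined these fits in a doubly robust kernel estimator with error $O_p(n^{-2/5}+r_ns_n)$. Thus nuisance errors $r_n$ and $s_n$ of order $n^{-1/5}$ are enough to match the rate of a randomized trial. KMMS use one sample for both stages. To allow this, their condition (e) places the fits in function classes with finite uniform entropy integrals.

The condition is restrictive. It excludes, for example, the class of functions of a dose and four covariates with bounded second derivatives. Sample splitting removes it (Zheng and van der Laan, 2011; Chernozhukov et al., 2018), but requires that the learner can be run again. This is impossible when the fit is a published risk score, or a model trained elsewhere on a database containing the study sample. Later analyses of dose-response curves have either split the sample (Colangelo and Lee, 2020; Bonvini and Kennedy, 2022) or kept entropy conditions (Doss et al., 2022; Takatsu and Westling, 2025).

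Overfitting is known to break particular estimators; Chernozhukov et al. (2018) give an example. Such examples leave open whether a better second stage could detect the overfitting and undo it. The analyst can, after all, evaluate the fits anywhere, compare their values on and off the sample, and recalibrate them.

Existing lower bounds do not settle this question. The structure-agnostic theory of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) shows that product rates are optimal, but treats the fits as fixed or independent of the sample. Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain lower bounds involving learner complexity in partially linear models, where the analyst is given the learners and decides how to use them. In the other direction, Chen et al. (2022) avoid splitting by assuming that the learner is stable.

In this paper we let the black-box fits depend on the sample, and find the minimax risk over all second stages. The risk is governed by a truncated form of Dudley's entropy integral. Hence the term that arises in the usual empirical process argument is an error that every estimator must incur. To our knowledge this is the first such lower bound for a doubly robust problem. It implies that the integrability required by condition (e) cannot be relaxed. For entropy $x^{-p}$ with $p>2$, ordinary least squares fits produce the same obstruction up to a logarithm. We also find two effects of localizing in the dose: the usual bracketing condition for a Donsker class is too weak at a single dose, while some classes with divergent entropy integrals are harmless for integrated error.

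## 2. Background

### 2.1. Data and notation

We observe $n$ independent copies of $Z=(L,A,Y)\sim P$, with covariates $L\in\mathbb R^d$, dose $A$ and outcome $Y$. No structure in $L$ is assumed, so $d$ plays no role, and we take $d\ge2$ for convenience. Let $\pi(t\mid l)$ be the conditional density of $A$, and let $\mu(l,t)=\mathbb E(Y\mid L=l,A=t)$. The target is
$$\theta(t)=\mathbb E\{\mu(L,t)\},$$
which is the mean potential outcome under consistency, positivity and ignorability. We fix an interior dose $a\in(0,1)$.

We write $\mathbb P_n$ for the sample average. The *entropy* of a class at radius $x$ is the logarithm of the smallest number of closed balls of radius $x$, centred in the class, that cover it. The *uniform entropy* is the supremum of the $L_2(Q)$ entropy over probability measures $Q$. It is at most the entropy in the supremum norm. Constants in $\lesssim$ and $\asymp$ depend only on $a$, and on the exponent $p$ when one appears.

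### 2.2. Fits that reuse the sample

Let $r,s\in(0,1]$, and let $H_\pi,H_\mu:(0,\infty)\to[0,\infty]$ be nonincreasing.

**Assumption 1 (Distribution).** $A,Y\in[0,1]$, $1/2\le\pi\le2$, and $\theta$ is twice continuously differentiable with $|\theta''|\le1$.

**Assumption 2 (Accuracy).** The fits $\hat\pi$ and $\hat\mu$ are functions of the sample, with values in nonrandom countable classes $\mathcal F_\pi$ and $\mathcal F_\mu$. Members of $\mathcal F_\pi$ take values in $[1/2,2]$ and are uniformly within $r$ of $\pi$. Members of $\mathcal F_\mu$ take values in $[0,1]$ and are uniformly within $s$ of $\mu$.

**Assumption 3 (Entropy).** The uniform entropies of $\mathcal F_\pi$ and $\mathcal F_\mu$ are at most $H_\pi$ and $H_\mu$.

An *instance* consists of a distribution, two classes and a fitting rule that satisfy these assumptions. An *estimator* is a function of the sample and of the entire functions $\hat\pi$ and $\hat\mu$, measurable along every jointly measurable family of fits. It may use $r$, $s$, $H_\pi$ and $H_\mu$. Like the estimator of KMMS, it is not told the classes or the fitting rule. The minimax risk is
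$$R_n=\inf_{\hat\theta}\ \sup_{\text{instances}}\ \mathbb E|\hat\theta(a)-\theta(a)|.$$

Taking $H_\pi=H_\mu=0$ makes the fits nonrandom, as in the usual structure-agnostic theory. Taking them infinite allows any dependence on the sample. KMMS measure accuracy in $L_2$ at each dose near $a$. Our uniform accuracy is a stronger requirement, so our lower bounds also apply under their definition.

## 3. Main results

We first describe the estimators that attain our upper bounds. We then give the minimax risk at a dose and draw its consequences for condition (e) and for least squares fits. Finally we vary the type of entropy and the loss.

### 3.1. Setup and doubly robust estimator

For an interval $I\subset[0,1]$ of length $\ell$, define
$$\hat\theta_I=\frac1\ell\,\mathbb P_n\left[1(A\in I)\frac{Y-\hat\mu(L,A)}{\hat\pi(A\mid L)}+\int_I\hat\mu(L,t)\,dt\right].\tag{1}$$
This estimates the average $\theta_I$ of the curve over $I$. It is a simple relative of the KMMS estimator, with a uniform kernel and no estimate of the marginal dose density. We also use the weighting estimator, which is (1) with $\hat\mu$ replaced by zero, and the regression estimator $\mathbb P_n\hat\mu(L,a)$.

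The cost of reusing $m$ observations is measured by
$$J_H(u,m)=\int_0^u\min\left\{1,\sqrt{H(x)/m}\right\}dx.$$
We write $J_\pi$ and $J_\mu$ when $H$ is $H_\pi$ or $H_\mu$. As $m$ increases, $J_H(u,m)$ is nonincreasing and $\sqrt m\,J_H(u,m)$ is nondecreasing. Hence changing $m$ by a constant factor changes $J_H$ by at most a constant factor.

### 3.2. Minimax risk at a dose

A window of width $\sqrt\rho$ has smoothing bias of order $\rho$ and contains about $n\sqrt\rho$ observations. Theorem 1 balances this bias against sampling noise and the cost of reuse.

**Theorem 1.** *Let $r,s\in[n^{-2/5},1]$, and let $\rho$ be the unique positive solution of*
$$\rho=m^{-1/2}+J_\pi(r,m)+J_\mu(s,m),\qquad m=n\sqrt\rho.\tag{2}$$
*Under Assumptions 1–3,*
$$R_n\asymp\min\{r,\ s,\ rs+\rho\}.$$
*If $\hat\pi$ is required to depend on the sample only through $(L_i,A_i)_{i\le n}$, the same result holds with $J_\pi$ deleted from (2).*

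The proof is in Section A.4. The constants do not depend on the entropy bounds, which may vary with $n$. The three terms in the minimum are attained by the weighting, regression and doubly robust estimators. So no method of repairing the fits can beat the best of these three by more than a constant factor in the worst case.

There is no double robustness in the entropy requirement. If $H_\mu=\infty$ then $R_n\asymp\min(r,s)$, even when $\hat\pi$ is nonrandom. The last statement of the theorem shows that half of the requirement can be removed by fitting the treatment density without the outcomes. That upper bound uses a conditioning argument familiar from balancing weights (e.g., Athey et al., 2018).

The lower bound comes from two situations that the analyst cannot tell apart. In the first, both fits are exactly right and the curve is flat. In the second, the curve has a dip at $a$. One fit then has a small error, which would ordinarily show up as an association between the data and the other fit. That other fit is chosen from a random library so as to cancel the association. A library of $e^B$ perturbations of size $\delta$ can hide a dip of order $\delta\sqrt{B/m}$, and libraries at successive scales add up to $J_H$.

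The construction matches the joint law of the sample and both fitted functions, which is why it applies to every estimator. It uses many small covariate cells, as in Robins and Ritov (1997), together with selection from a random codebook, as in channel simulation (Cuff, 2013). The order $\delta\sqrt{B/m}$ is familiar as the bias of a selected sample mean (Russo and Zou, 2020).

### 3.3. Necessity of a finite entropy integral

If $\sqrt{H_\pi}$ and $\sqrt{H_\mu}$ are fixed and integrable on $(0,1)$, then $\rho=O(n^{-2/5})$, and Theorem 1 recovers the rate of KMMS. The next result is a converse. As in their asymptotics, the distribution and the classes do not change with $n$.

**Theorem 2.** *Let $H$ be nonincreasing with $\int_0^1\sqrt{H(x)}\,dx=\infty$, and choose either nuisance function. For every sequence of estimators $\hat\theta_n(a)$ there are a fixed distribution satisfying Assumption 1, fixed classes $\mathcal F_\pi\ni\pi$ and $\mathcal F_\mu\ni\mu$, and fits in these classes, such that:*

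*(a) the uniform errors of the fits are bounded by numbers $r_n,s_n\to0$ with $r_ns_n=o(n^{-2/5})$;*

*(b) the class for the chosen function has entropy at most $H$ in the supremum norm;*

*(c) the other class has a finite uniform entropy integral, and its fit is nonrandom;*

*(d) $\hat\theta_n(a)-\theta(a)$ is not $O_p(n^{-2/5})$.*

The proof is in Section A.5. Part (d) also rules out a limit distribution at the scale $n^{-2/5}$. The theorem concerns conditions stated through an entropy bound, and does not say that every class with a divergent integral causes failure.

The outcomes in the example are binary, so the pseudo-outcome of KMMS need not have the conditional density assumed in their condition (d). This is not the source of the failure, since our upper bounds need no such density.

### 3.4. Least squares fits

The fitting rules behind Theorems 1 and 2 are designed to mislead. For polynomial entropy, a standard rule is nearly as harmful.

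**Theorem 3.** *Let $p>2$, $H_\mu(x)=x^{-p}$ and $r,s\ge(n\log n)^{-2/(2p+1)}$. Consider only instances in which $\hat\pi\equiv1$, the class $\mathcal F_\mu$ is a finite ordered list, and $\hat\mu$ is its first member minimizing $\mathbb P_n\{Y-f(L,A)\}^2$. For all large $n$, the minimax risk at $a$ over these instances is $\gtrsim(n\log n)^{-2/(2p+1)}$.*

The proof is in Section A.6. The corresponding term in Theorem 1 is $n^{-2/(2p+1)}$. In the example, the fit simply lowers its prediction a little wherever it has seen $Y=0$ near the target dose. The result is indistinguishable from an exact fit in a population with a different curve.

### 3.5. Bracketing entropy

For average effects of a binary treatment, it is enough for the fits to lie in $P$-Donsker classes. A standard sufficient condition is that $\exp(x^{-p})$ brackets of $L_2(P)$ size $x$ cover the class, for some $p<2$. KMMS instead take a supremum over all measures $Q$. Theorem 4 shows that the difference matters.

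**Theorem 4.** *Let $0<p<2$ and $r,s\in[n^{-2/5},1]$. Keep Assumptions 1 and 2, and replace Assumption 3 by the requirement that both classes have $L_2(P)$ bracketing entropy at most $x^{-p}$. The minimax risk at $a$ is then of order*
$$\min\left[r,\ s,\ n^{-2/5}+rs+\left\{\frac{\max(r,s)^{2-p}}{n}\right\}^{4/(10+p)}\right].$$

The proof is in Section A.7. The extra term arises because a class can be small in $L_2(P)$ and still be rich within a narrow dose window.

For every $p\in(0,2)$ this term can dominate. Take $r=n^{-b}$ and $s=n^{b-2/5}$, with $0<b<\min[1/5,\ p/\{10(2-p)\}]$. Then $rs=n^{-2/5}$, but the minimax risk is polynomially larger.

### 3.6. Integrated error

A class has limited capacity to overfit at many doses simultaneously. Condition (e) can therefore be weakened when the loss is integrated over the dose.

**Theorem 5.** *Let $p>0$, $H_\pi(x)=H_\mu(x)=x^{-p}$ and $r,s\in[n^{-2/5},1]$. Under Assumptions 1–3,*
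$$\inf_{\hat\theta}\ \sup_{\text{instances}}\ \mathbb E\|\hat\theta-\theta\|_{L_2[0,1]}\asymp\min\{r,\ s,\ n^{-2/5}+rs+n^{-1/p}\}.$$

The proof is in Section A.8. The last term in the minimum is attained by computing (1) on about $n^{1/5}$ bins and interpolating. That upper bound remains valid when $r$ and $s$ only bound the $L_2$ errors at each dose.

## 4. Examples

Table 1 specializes the results to $r=s=n^{-1/5}$, where nonrandom fits give the rate $n^{-2/5}$. Its second row uses $J_H(u,m)\asymp\min(u,m^{-1/p})$ for $p>2$. For $p=2$ and $u\sqrt m\ge1$, it uses $J_H(u,m)=m^{-1/2}\{1+\log(u\sqrt m)\}$.

**Table 1.** Minimax risks for entropy $x^{-p}$ and $r=s=n^{-1/5}$.

| Loss | Entropy | Order of the risk | Rate $n^{-2/5}$ holds iff |
|---|---|---|---|
| At a dose | Bracketing, $p<2$ | $\max\{n^{-2/5},\,n^{-4(7-p)/(50+5p)}\}$ | $p\le4/3$ |
| At a dose | Uniform | $n^{-2/5}$ if $p<2$; $n^{-2/5}(\log n)^{4/5}$ if $p=2$; $\min\{n^{-1/5},n^{-2/(2p+1)}\}$ if $p>2$ | $p<2$ |
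| Integrated | Uniform | $\min\{n^{-1/5},\,n^{-2/5}+n^{-1/p}\}$ | $p\le5/2$ |

A constant factor in the entropy bound changes only the constants. Functions of a dose and four bounded covariates, with bounded derivatives up to order two, have entropy exponent $p=5/2$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Such fits fall outside condition (e). By Theorem 5 they still give the optimal integrated rate without splitting, provided $rs\lesssim n^{-2/5}$.

As a second example, suppose each fit is selected from $M$ candidates using the sample. Theorem 1 with $H_\pi=H_\mu=\log M$ gives
$$R_n\asymp\min\left[r,\ s,\ n^{-2/5}+rs+\left\{\frac{\max(r,s)^2\log M}{n}\right\}^{2/5}\right].$$
When $r=s=n^{-1/5}$, selection costs nothing in rate exactly when $\log M=O(n^{2/5})$.

## 5. Discussion

We have determined, up to constants, what can be guaranteed about a smooth effect curve from the accuracy and entropy of fits that reuse the sample. At a single dose, the finite uniform entropy integral of KMMS is the weakest entropy bound under which any estimator can guarantee their rate. It can be dropped for a treatment density fitted without the outcomes, and it can be relaxed for integrated error.

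The lower bounds concern an analyst who holds the fitted functions but not the learner. An analyst who can retrain on subsamples with the same accuracy obtains $n^{-2/5}+rs$ by splitting. Theorem 1 thus measures the worst-case value of being able to retrain. Other knowledge of the learner, such as stability, may also help.

Two questions remain open. We do not know the sharp constants. We also do not know whether the full entropy integral is necessary for least squares fits, since Theorem 3 covers only $p>2$ and loses a logarithm.

# Appendix

## A.1. Guide to notation

Let $h_0=\min(a,1-a)$. Fix a smooth function $g$ supported on $[-1,1]$, with $|g|\le1$, $g(0)=1$ and $\int g=0$. Put $g_h(t)=g\{(t-a)/h\}$.

We use the following form of Le Cam's method. Suppose that two priors on instances induce laws of (sample, $\hat\pi$, $\hat\mu$) within total variation distance $v$, and that their targets are always at least $\Delta$ apart. Then every estimator errs by at least $\Delta/2$ with probability at least $(1-v)/2$ under the equal mixture of the priors.

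## A.2. Upper bound lemma

**Lemma 1.** *Let $I$ have length $\ell$, and put $m=n\ell$. Under Assumptions 1–3,*
$$\mathbb E|\hat\theta_I-\theta_I|\lesssim rs+m^{-1/2}+J_\pi(r,m)+J_\mu(s,m).$$
*If $\hat\pi$ depends only on $(L_i,A_i)_{i\le n}$, the term $J_\pi$ can be omitted.*

*Proof.* For a fixed pair $(\pi',\mu')\in\mathcal F_\pi\times\mathcal F_\mu$, the mean of (1) is
$$\theta_I+\frac1\ell\int_I\mathbb E\left[(\mu-\mu')(L,t)\left\{\frac{\pi(t\mid L)}{\pi'(t\mid L)}-1\right\}\right]dt.$$
By Cauchy–Schwarz, the second term is at most $2rs$ in absolute value. It remains to bound the supremum over $(\pi',\mu')$ of the centred statistic.

Let $T_1,\dots,T_n$ be independent uniform variables on $[0,1]$, independent of the sample. The integral in (1) is the conditional mean of $1(T\in I)\mu'(L,T)$ given $Z$. By Jensen's inequality and symmetrization, it is enough to bound $m^{-1}\mathbb E\sup_f|S_I(f)|$, where
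$$S_I(f)=\sum_{i=1}^ne_i\,1(D_i\in I)\,f(Z_i,T_i)$$
and the $e_i$ are independent fair signs. There are two cases: $D=A$ with $f=\{Y-\mu'(L,A)\}/\pi'(A\mid L)$, and $D=T$ with $f=\mu'(L,T)$.

In both cases $|f|\le2$, and $D$ has density at most 2. Also $f$ is Lipschitz in the values of $\pi'$ and $\mu'$ at $(L,D)$, with constants 4 and 2. The two classes have diameters at most $2r$ and $2s$. Hence the uniform entropy of the functions $f$ at radius $12x$ is at most
$$H^*(x)=H_\pi(x)1(x<r)+H_\mu(x)1(x<s).$$

For a sum over $N$ fixed points, Dudley's truncated chaining bound (Wainwright, 2019, Theorem 5.22) bounds the expected supremum by a constant times $\sqrt N+N\delta+\sqrt N\int_\delta^1\sqrt{H^*}$, for any $\delta\in[0,1]$. Optimizing over $\delta$ gives
$$\mathbb E_e\sup_f\Big|\sum_{i\le N}e_if_i\Big|\lesssim\sqrt N+\int_0^1\min\big\{N,\sqrt{NH^*(x)}\big\}\,dx.\tag{3}$$
The right side is increasing and concave in $N$, and the number of $D_i$ in $I$ has mean at most $2m$. This proves the first claim.

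For the second claim, apply the first to the pair $(\pi,\hat\mu)$, with $\mathcal F_\pi=\{\pi\}$. Replacing $\pi$ by $\hat\pi$ adds
$$\ell^{-1}\mathbb P_n\big[1(A\in I)(1/\hat\pi-1/\pi)\{(Y-\mu)+(\mu-\hat\mu)\}\big].$$
Given all the $(L_i,A_i)$, the terms containing $Y-\mu$ are independent and centred, so they contribute $O(m^{-1/2})$. The remaining terms contribute $O(rs)$. ∎

Suppose that $r$ and $s$ only bound the $L_2$ errors at each dose. The bias bound is then unchanged, and both classes still have diameter at most 2. So the first claim holds with $J_\pi(1,m)+J_\mu(1,m)$.

## A.3. Lower bound lemmas

### A.3.1. A family of distributions

Let $P_\circ$ make $L$, $A$ and $Y$ independent, with $L$ and $A$ uniform on $[0,1]$ and $Y$ a fair coin. Unused covariate coordinates are set to zero. Split the range of $L$ into $K=10n^2$ equal cells.

A *phase function* $\phi$ assigns an angle to each $l$. Across each cell it turns at constant speed through one full revolution, starting from an offset belonging to that cell. Let $\Pi$ be the law of $\phi$ when the offsets are independent and uniform.

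Fix $h\le h_0$. For $\alpha,\beta\in[0,1/4]$, let $P_{\alpha,\beta,\phi}$ have density
$$1+w_{\alpha,\beta}(z)\cos\phi(l),\qquad w_{\alpha,\beta}(l,t,y)=g_h(t)\{\alpha+(2y-1)\beta\},$$
with respect to $P_\circ$. Note that $|w_{\alpha,\beta}|\le1/2$. Both $L$ and $A$ remain uniform, and
$$\pi=1+\alpha g_h\cos\phi,\qquad \mu=\frac12+\frac{\beta g_h\cos\phi}{2(1+\alpha g_h\cos\phi)}.\tag{4}$$
For every $\phi$, the angle $V=\phi(L)$ is uniform. Therefore
$$\theta(t)=\frac12-\frac{\alpha\beta g_h(t)^2}{2}\,\mathbb E\left\{\frac{\cos^2V}{1+\alpha g_h(t)\cos V}\right\}\le\frac12-\frac{\alpha\beta g_h(t)^2}{5}.\tag{5}$$
This curve does not depend on $\phi$. It satisfies $|\theta''|\le\alpha\beta/(c_gh^2)$, where $c_g\in(0,1]$ depends only on $g$.

Now draw $\phi\sim\Pi$, and then a sample from $P_{\alpha,\beta,\phi}$. Let $E$ be the event that the $L_i$ lie in distinct cells. Its complement has probability at most $n^2/(2K)=1/20$. The joint density of $\phi$ and the sample with respect to $\Pi\times P_\circ^n$ is $\prod_i\{1+w_{\alpha,\beta}(Z_i)\cos\phi(L_i)\}$. Two facts follow.

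* **(F1)** On $E$, the marginal law of the sample agrees with $P_\circ^n$.
* **(F2)** Given a sample in $E$, the offsets are independent. Those of empty cells are uniform, and $\phi(L_i)$ has density $1+w_{\alpha,\beta}(Z_i)\cos v$ with respect to the uniform law of the angle $v$.

**Lemma 2.** *For $r,s\in[n^{-2/5},1]$, the minimax risks in Theorems 1, 4 and 5 are $\gtrsim n^{-2/5}+rs$. This holds already over instances with $\hat\pi\equiv1$ and $\hat\mu\equiv1/2$.*

*Proof.* Both terms are of known type, and we include the arguments for completeness. For integrated error, take $a=1/2$.

For the product term, take $h=h_0$ and compare $(\alpha,\beta)=(0,0)$ with $(cr,cs)$, for a small constant $c$. By (4) and (5), both give valid instances, and the curves are separated by $\gtrsim rs$, at $a$ and in $L_2$. By (F1), the total variation distance is at most $1/20$.

For the other term, take $\pi\equiv1$, binary $Y$ and $h=h_0n^{-1/5}$. Compare $\mu\equiv1/2$ with $\mu(l,t)=1/2+ch^2g_h(t)$. Both are valid for small $c$, because $s\ge n^{-2/5}$. The Kullback–Leibler divergence between the samples is $\lesssim c^2nh^5\lesssim c^2$, which gives the bound at $a$.

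For integrated error, use $\lfloor1/(2h)\rfloor$ disjoint translates of this bump, each present or absent. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives risk $\gtrsim h^2$ in $L_1$, and hence in $L_2$. ∎

### A.3.2. Selection from a random library

The next lemma is the standard bound for importance resampling.

**Lemma 3.** *Let $\sigma^1,\dots,\sigma^M$ be independent with law $\nu$, and let $W\ge0$ satisfy $\int W\,d\nu=1$. Select $\sigma^i$ with probability proportional to $W(\sigma^i)$, taking the first if all weights vanish. The law of the selected element is within total variation distance $(\int W^2d\nu/M)^{1/2}$ of $W\,d\nu$.*

*Proof.* Let $\bar W$ be the average weight. Let $q$ be the probability, given the library, that the selected element lies in a set $B$. Then $\mathbb E(q\bar W)=\int_BW\,d\nu$. Hence $|\mathbb Eq-\int_BW\,d\nu|\le\mathbb E|1-\bar W|\le(\int W^2d\nu/M)^{1/2}$. ∎

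### A.3.3. Disguising an overfitted function as an exact one

**Lemma 4.** *Let $0<h\le h_0$ and $m=nh$. Choose one nuisance function. Let $u\in\{r,s\}$ be its accuracy and $H$ its entropy bound, and put $J=J_H(u,m)$. Suppose that*
$$J\ge32u/\sqrt m,\qquad 0<\varepsilon\le\min\{r,\ s,\ J/32,\ c_gh^2\}.$$
*Then there are two priors on instances, all with $A$ uniform, such that:*

*(i) Under the first prior, $\theta\equiv1/2$ and both fits are exact, with singleton classes. Under the second, $\theta$ is a fixed curve with $\theta\le1/2-\varepsilon g_h^2/20$.*

*(ii) The class for the chosen function is finite and has entropy at most $H$ in the supremum norm. Its members agree wherever $|t-a|>h$. The other class is a singleton.*

*(iii) The two laws of (sample, $\hat\pi$, $\hat\mu$) are within total variation distance $1/10$.*

*With the same distributions and classes, (iii) also holds at every smaller sample size.*

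*Proof.*

**Step 1: dividing the entropy among scales.** Put $\delta_j=u2^{-j}$ and $H_0=0$. For $j\ge1$, put
$$H_j=\min\{H(\delta_j),m\},\qquad B_j=H_j-H_{j-1}\ge0.$$
Call level $j$ *active* if $B_j\ge16j$. There are finitely many active levels, because $\sum_jB_j\le m$. Let $S$ be the sum of $\delta_j\sqrt{B_j}$ over the active levels. Since $\sqrt{H_j}\le\sum_{i\le j}\sqrt{B_i}$,
$$\sqrt m\,J\le\sum_{j\ge1}\delta_j\sqrt{H_j}\le2\sum_{i\ge1}\delta_i\sqrt{B_i}\le2S+8u\sum_{i\ge1}2^{-i}\sqrt i\le2S+16u.$$
Thus $S\ge\sqrt m\,J/4\ge8\varepsilon\sqrt m$.

For active $j$, define $\eta_j=\delta_j\sqrt{B_j}/S$ and $\tau_j=4\eta_j\varepsilon/\delta_j$. Then
$$\sum_j\eta_j=1,\qquad m\tau_j^2\le B_j/4,\qquad \tau_j\le1/2.\tag{6}$$
From here on, sums and products over levels include only the active ones. Put $\lambda_j=\prod_{i\le j}\cos\delta_i$, and let $\lambda$ be the full product. We have $1-\lambda\le\sum_j\delta_j\le u$.

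**Step 2: the distributions and classes.** If the chosen function is $\pi$, set
$$(\alpha,\beta)=(1/4,\varepsilon),\qquad(\alpha_0,\beta_0)=(1/4,0).$$
If it is $\mu$, set
$$(\alpha,\beta)=(\varepsilon,1/4),\qquad(\alpha_0,\beta_0)=(0,1/4).$$
These values are allowed, since $\varepsilon\le J/32\le1/32$.

The first prior draws $\phi\sim\Pi$ and uses $P_{\lambda\alpha_0,\lambda\beta_0,\phi}$, with exact fits. The second draws $\phi\sim\Pi$ and uses $P_{\alpha,\beta,\phi}$. Equations (4) and (5) give Assumption 1 and (i).

For each active level $j$, the second prior also draws a library of $M_j=\lfloor e^{B_j}\rfloor$ sign functions. Each is constant on cells, with independent fair signs, and all these draws are independent. For every choice of one $\sigma_j$ from each library, form
$$\hat\phi=\phi+\sum_j\delta_j\sigma_j.$$
The classes consist of the nuisance functions of $P_{\lambda\alpha_0,\lambda\beta_0,\hat\phi}$.

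If the chosen function is $\pi$, these are $\hat\pi=1+(\lambda/4)g_h\cos\hat\phi$ and $\hat\mu=1/2$. By (4), their errors are at most $u/2$ and $\varepsilon$. If the chosen function is $\mu$, they are $\hat\pi=1$ and $\hat\mu=1/2+(\lambda/8)g_h\cos\hat\phi$. Their errors are at most $\varepsilon$ and $u/4+\varepsilon/6$. So Assumption 2 holds in both cases.

Two members with the same choices at all levels up to $j$ have phases within $2\delta_j$ of each other. They therefore differ by at most $\delta_{j+1}$. For $x\in[\delta_{j+1},\delta_j)$ with $j\ge1$, the entropy at radius $x$ is thus at most $\sum_{i\le j}B_i\le H(\delta_j)\le H(x)$. For $x\ge\delta_1$, one ball suffices. This proves (ii).

**Step 3: an ideal sequence of perturbations.** Suppose an angle has density $1+w\cos v$. From position $v$, move it by $\pm\delta$ with probabilities $\{1\pm q(v)\}/2$, where
$$q(v)=\frac{b\sin v}{1+w\cos v}.$$
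If $|q|\le1$, the density after the move is
$$\begin{aligned}&\tfrac12\{1+w\cos(v-\delta)+b\sin(v-\delta)\}+\tfrac12\{1+w\cos(v+\delta)-b\sin(v+\delta)\}\\&\qquad=1+(w\cos\delta-b\sin\delta)\cos v.\end{aligned}\tag{7}$$

Let $\Delta=w_{\alpha,\beta}-w_{\alpha_0,\beta_0}$, so that $|\Delta(Z)|\le\varepsilon1(|A-a|\le h)$. Define
$$w_j=\lambda_j\Big(w_{\alpha,\beta}-\Delta\sum_{i\le j}\eta_i\Big),\qquad b_j=\frac{\lambda_j\eta_j\Delta}{\sin\delta_j},$$
where $b_j$ is needed only for active $j$. Each $w_j$ is $\lambda_j$ times a convex combination of $w_{\alpha,\beta}$ and $w_{\alpha_0,\beta_0}$, so $|w_j|\le1/2$. At an active level, $w_j=w_{j-1}\cos\delta_j-b_j\sin\delta_j$.

Fix a sample in $E$ and start from $\phi_0=\phi$. At an inactive level, leave the phase unchanged. At an active level, set $\phi_j=\phi_{j-1}+\delta_j\sigma$, where $\sigma$ has independent signs across cells. The sign is fair on an empty cell. On the cell of $L_i$ it has mean
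$$q_i=\frac{b_j(Z_i)\sin\phi_{j-1}(L_i)}{1+w_{j-1}(Z_i)\cos\phi_{j-1}(L_i)}.$$
Since $\sin\delta_j\ge\delta_j/2$, we have $|q_i|\le\tau_j1(|A_i-a|\le h)$. So this is a valid distribution.

By (F2), (7) and induction, the conditional law of $\phi_j$ given the sample has the form in (F2), with $w_j$ in place of $w_{\alpha,\beta}$. After the last level, this coefficient equals $\lambda w_{\alpha_0,\beta_0}=w_{\lambda\alpha_0,\lambda\beta_0}$. Together with (F1), this shows that on $E$ the sample and the final phase have exactly their joint law under the first prior.

**Step 4: the fitting rule.** Off $E$, choose the first entry of every library. On $E$, go through the active levels in order. At level $j$, select $\sigma_j$ from its library with probability proportional to
$$W(\sigma)=\prod_{i=1}^n\{1+q_i\sigma(L_i)\},$$
where $q_i$ is computed from the current phase. The random numbers used for selection are drawn as part of the prior. Each instance therefore has a deterministic fitting rule.

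The function $W$ is the density of the ideal signs with respect to fair signs. Its second moment is $\prod_i(1+q_i^2)\le(1+\tau_j^2)^N$, where $N$ counts the doses within $h$ of $a$. The library at level $j$ is independent of the sample and of $\phi_{j-1}$. By Lemma 3, the actual and ideal transitions thus differ in total variation by at most $\{(1+\tau_j^2)^N/M_j\}^{1/2}$, whatever the current phase.

Under $P_\circ^n$, the count $N$ is binomial with parameters $n$ and $2h$. By (F1), Jensen's inequality and (6), the integral of the last bound over $E$ is at most
$$\exp(m\tau_j^2)/\sqrt{M_j}\le\sqrt2\,e^{-B_j/4}\le\sqrt2\,e^{-4j}.$$
These errors sum to less than $0.03$, and the complement of $E$ adds at most $0.05$.

The fits are the same function of the final phase under both priors, so (iii) follows. Both error bounds can only decrease when the sample is smaller. ∎

## A.4. Proof of Theorem 1

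The right side of (2) is continuous and decreasing in $\rho$, and diverges as $\rho\to0$. So a unique solution exists, and it satisfies $n^{-2/5}\le\rho\le3$. Set $h=h_0\sqrt\rho/2$, and let $J$ be the larger of $J_\pi(r,nh)$ and $J_\mu(s,nh)$. Then
$$\rho\asymp h^2\asymp(nh)^{-1/2}+J.\tag{8}$$

*Upper bound.* For $I=[a-h,a+h]$ we have $|\theta_I-\theta(a)|\le h^2$. By Lemma 1, the risk of (1) is $\lesssim rs+\rho$.

The regression estimator is within $s$ of $\mathbb P_n\mu(L,a)$. Its risk is therefore at most $s+n^{-1/2}\lesssim s$.

For the weighting estimator, use a window centred at $a$ with length $\ell\asymp n^{-1/5}$. It differs from the version with the true $\pi$ by at most $4r\,\mathbb P_n1(A\in I)/\ell$. Its risk is therefore $\lesssim r+n^{-2/5}\lesssim r$.

*Lower bound.* If $J<32(nh)^{-1/2}$, then (8) gives $\rho\lesssim n^{-2/5}$, and Lemma 2 is enough. Otherwise $J\gtrsim\rho$. Apply Lemma 4 to the nuisance function attaining $J$, with
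$$\varepsilon=\min\{r,s,J/32,c_gh^2\}\gtrsim\min(r,s,\rho).$$
Together with Lemma 2, this gives $R_n\gtrsim rs+\min(r,s,\rho)\ge\min(r,s,rs+\rho)$.

For the last statement of the theorem, repeat the argument without $J_\pi$. The upper bound uses the second claim of Lemma 1. The lower bound then uses only instances in which $\hat\pi$ is nonrandom. ∎

## A.5. Proof of Theorem 2

The function $H$ is unbounded near zero. Choose a decreasing sequence $u_k\le4^{-k}$ with $H(u_k)\ge2\log(k+1)$. For increasing sample sizes $n_k$, put
$$\varepsilon_k=k2^kn_k^{-2/5},\qquad h_k=(\varepsilon_k/c_g)^{1/2},\qquad m_k=n_kh_k.$$
For fixed $k$, the product $\varepsilon_k\sqrt{m_k}$ does not depend on $n_k$. By monotone convergence,
$$\sqrt{m_k}\,J_{H/2}(u_k,m_k)\to\int_0^{u_k}\sqrt{H(x)/2}\,dx=\infty\qquad(n_k\to\infty).$$
We can therefore choose $n_k$ so large that $\varepsilon_k\le u_k$ and Lemma 4 applies with $\varepsilon=\varepsilon_k$ and $h=h_k$. In this application the chosen function has accuracy $u_k$ and entropy bound $H/2$, and the other function has accuracy $\varepsilon_k$.

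Add a covariate that labels strata $k=1,2,\dots$, with probabilities $2^{-k}$. Independently in each stratum, draw an instance from the equal mixture of the two priors for $n_k$. The resulting curve is $\sum_k2^{-k}\theta_k$, where $\theta_k$ is the curve in stratum $k$. So Assumption 1 holds.

At sample size $n_k$, apply the rule of stratum $k$ to the observations in that stratum, and use the true nuisance functions in all other strata. At every other sample size, use the true functions everywhere. Part (a) holds because $u_k\varepsilon_k\le k2^{-k}n_k^{-2/5}$.

Let each class consist of the true function and all possible fits. For $x\in[u_{k+1},u_k)$, the chosen class is covered by at most $1+ke^{H(x)/2}\le e^{H(x)}$ balls of radius $x$. For $x\ge u_1$, one ball suffices. The other class needs at most $1+\#\{k:4^{-k}>x\}$ balls. This proves (b) and (c).

At sample size $n_k$, condition on the stratum labels and on the instances and observations outside stratum $k$. These are independent of the instance in stratum $k$, which contains at most $n_k$ observations. The two possible values of $\theta(a)$ differ by at least $2^{-k}\varepsilon_k/20$. By Lemma 4, the event
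$$n_k^{2/5}|\hat\theta_{n_k}(a)-\theta(a)|\ge k/40$$
has probability at least $0.45$ on average over the prior.

By the reverse Fatou lemma, there is a single draw from the prior under which these probabilities have limit superior at least $0.4$. This draw satisfies (d). ∎

## A.6. Proof of Theorem 3

Put $\varepsilon=c(n\log n)^{-2/(2p+1)}$ and $h=C\sqrt\varepsilon$. We choose the constant $C$ large and then $c$ small.

**Distributions.** For this proof, let $L=(X,V)$. Under $P_\circ$ the following variables are independent: $X$ is uniform on $\{1,\dots,K\}$ with $K=n^3$; $(V-a)/h$ has a fixed smooth density supported on $[-1/2,1/2]$; $A$ is uniform; and $Y$ is a fair coin. Let $D=1(|A-V|\le h/2)$. The function $G(t)=P_\circ(|t-V|\le h/2)$ satisfies $G(a)=1$ and $|G''|\lesssim h^{-2}$.

Draw $U_1,\dots,U_K$ independently and uniformly on $[-1,1]$, and let $\bar U$ be their average. Consider the density
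$$\gamma^{-1}\big[1+D\{\alpha+(2Y-1)\beta\}U_X\big],\qquad\gamma=1+h\alpha\bar U,$$
with respect to $P_\circ$. The covariates have density $(1+h\alpha U_X)/\gamma$, and
$$\pi=\frac{1+D\alpha U_X}{1+h\alpha U_X},\qquad\mu=\frac12+\frac{D\beta U_X}{2(1+\alpha U_X)}.$$
Consequently $\theta=1/2+\kappa G$, where
$$\kappa=\frac{\beta}{2\gamma}\left\{\bar U-\frac{(1-h)\alpha}{K}\sum_k\frac{U_k^2}{1+\alpha U_k}\right\}.$$

The first prior uses $(\alpha,\beta)=(0,1/4+\varepsilon)$. Here $\pi\equiv1$, and we take $\mathcal F_\mu=\{\mu\}$. The second prior uses $(\alpha,\beta)=(\varepsilon,1/4)$. Since $\bar U=O_p(n^{-3/2})$, the ratio $\kappa/\varepsilon$ tends in probability to $0$ under the first prior and to $-1/24$ under the second. For large $C$, Assumption 1 holds with probability tending to one.

**The class under the second prior.** The density $(1-bv)/2$ on $[-1,1]$ has distribution function $F_b(v)=(v+1)/2+b(1-v^2)/4$. Let $T=F_{1/4+\varepsilon}^{-1}\circ F_{1/4-\varepsilon}$. The two distribution functions differ by $\varepsilon(1-v^2)/2$, and both densities are at least $1/4$. Hence $0<v-T(v)\le2\varepsilon$ for $|v|<1$.

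For $S\subset\{1,\dots,K\}$, let $U_k^S=T(U_k)$ if $k\in S$, and $U^S_k=U_k$ otherwise. The class consists of the functions
$$\mu_S=\tfrac12+\tfrac12D(1/4+\varepsilon)U_X^S,\qquad|S|\le2nh,$$
listed in order of increasing $|S|$.

We have $|\mu_S-\mu|\le2\varepsilon$ and $|1-\pi|\le2\varepsilon$, so Assumption 2 holds for small $c$. The class has diameter at most $\varepsilon$. The logarithm of its size is at most $2nh\log(K+1)\le8nh\log n$, which is at most $\varepsilon^{-p}$ for small $c$. So Assumption 3 holds.

**Indistinguishability.** Let $E$ be the event that the $X_i$ are distinct and $\sum_iD_i\le2nh$. Then $P_\circ^n(E)\to1$.

On $E$, including a cell in $S$ lowers the squared error if the cell contains an observation with $(D,Y)=(1,0)$. It raises the error if the cell contains one with $(D,Y)=(1,1)$, and otherwise has no effect. The first least squares solution is therefore
$$S=\{X_i:D_i=1,\ Y_i=0\}.$$

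Under the second prior, delete the factor $\gamma^{-n}$ from the joint density of $U$ and the sample. This changes the density in $L_1$ by $\mathbb E|\gamma^n-1|\le\mathbb Ee^{n|\bar U|}-1$. That quantity tends to zero by Hoeffding's inequality, because $n^2/K\to0$.

After this change, the sample has law $P_\circ^n$ on $E$ under both priors, and the $U_k$ are conditionally independent given the sample. Their conditional densities are as follows.

| Cell | First prior | Second prior |
|---|---|---|
| No observation with $D=1$ | $1/2$ | $1/2$ |
| $(D,Y)=(1,1)$ | $\{1+(1/4+\varepsilon)v\}/2$ | $\{1+(1/4+\varepsilon)v\}/2$ |
| $(D,Y)=(1,0)$ | $\{1-(1/4+\varepsilon)v\}/2$ | $\{1-(1/4-\varepsilon)v\}/2$ |

Least squares applies $T$ precisely to the cells in the last row, and $T$ carries the second density in that row to the first. Thus, on $E$, the law of (sample, $U^S$) under the second prior equals that of (sample, $U$) under the first. The laws of (sample, $\hat\mu$) are therefore within total variation distance $o(1)$.

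Finally, condition each prior on the event that $\kappa/\varepsilon$ is within $1/100$ of its limit. This changes the distance by $o(1)$, makes every instance valid, and separates the values of $\theta(a)$ by at least $\varepsilon/50$. ∎

## A.7. Proof of Theorem 4

Write $u=\max(r,s)$ and $\rho_*=(u^{2-p}/n)^{4/(10+p)}\le1$.

*Upper bound.* Follow Lemma 1 with $I=[a-h,a+h]$, stopping before symmetrization. Subtract from each $f$ its version at the true nuisance functions; that version contributes $O\{(nh)^{-1/2}\}$.

The differences, multiplied by $1(D\in I)$, have an envelope $F$ with $\|F\|_2\lesssim u\sqrt h$. Their bracketing entropy is $\lesssim x^{-p}$. This follows from the Lipschitz property of $f$, and from the fact that the law of $(L,T)$ is at most twice that of $(L,A)$.

The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) states that, for a class with envelope $F$ and bracketing numbers $N_{[\,]}(x)$,
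$$\sqrt n\,\mathbb E\sup_f|(\mathbb P_n-P)f|\lesssim\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(x)}\,dx.$$
Here the integral is $\lesssim(u\sqrt h)^{1-p/2}$. The risk of (1) is thus
$$\lesssim h^2+(nh)^{-1/2}+rs+u^{1-p/2}n^{-1/2}h^{-(2+p)/4}.$$
Taking $h=h_0\max(n^{-1/5},\sqrt{\rho_*})$ gives $n^{-2/5}+rs+\rho_*$. The bounds $r$ and $s$ in Section A.4 did not use entropy.

*Lower bound.* Take $h=h_0\sqrt{\rho_*}$, $m=nh$ and $H(x)=(3x\sqrt h)^{-p}$. Choose the nuisance function with accuracy $u$.

For the class in Lemma 4, a supremum-norm ball of radius $x$ about $f$ lies in the bracket $f\pm x1(|t-a|\le h)$. This bracket has $L_2(P)$ size $2x\sqrt{2h}<3x\sqrt h$. So the class satisfies the bracketing condition. Moreover,
$$J_H(u,m)\ge u\min\{1,\sqrt{H(u)/m}\}\gtrsim\min(u,\rho_*)\ge u\rho_*.$$
If $J_H(u,m)<32u/\sqrt m$, then $\rho_*\lesssim m^{-1/2}$. In that case $\rho_*\lesssim n^{-2/5}$, and Lemma 2 is enough. Otherwise Lemma 4 applies with $\varepsilon\gtrsim\min(r,s,\rho_*)$, and combining it with Lemma 2 gives the result. ∎

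## A.8. Proof of Theorem 5

*Upper bound.* Split $[0,1]$ into $k=\lceil n^{1/5}\rceil+1$ equal bins $I_1,\dots,I_k$, and put $m=n/k$. Interpolate the values $\hat\theta_{I_j}$ linearly between the bin midpoints, and extend linearly to the endpoints. Then
$$\|\hat\theta-\theta\|_2\lesssim k^{-2}+\Big\{k^{-1}\sum_j(\hat\theta_{I_j}-\theta_{I_j})^2\Big\}^{1/2}.$$
The bias bound in Lemma 1 holds for each bin, and the reduction by Jensen's inequality and symmetrization holds for any norm of the vector of bins. So it is enough to show that
$$\mathbb E\sup_f\frac1{km^2}\sum_jS_{I_j}(f)^2\lesssim n^{-2/p}+m^{-1}.\tag{9}$$
We may assume $p\ge5/2$, because raising $p$ to $5/2$ only enlarges $H^*$ and leaves the order of the right side unchanged.

Condition on the $(Z_i,T_i)$, and let $N$ be the largest number of $D_i$ in a bin. For $1\le j\le k$, define
$$W_j=\max_{|B|=j}\ \sup_f\sum_{i\in B}|S_{I_i}(f)|.$$
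Writing the absolute values as choices of signs expresses $W_j$ as the maximum of at most $(2ek/j)^j$ Rademacher suprema, each involving at most $jN$ points.

By (3), each of these suprema has mean $\lesssim(jN)^{1-1/p}$. By the bounded differences inequality, each is sub-Gaussian about its mean, with variance proxy $\lesssim jN$. Hence
$$\mathbb E_eW_j^2\lesssim(jN)^{2-2/p}+j^2N\log(2ek/j).$$
For every $f$, the $j$th largest of the numbers $|S_{I_i}(f)|$ is at most $W_j/j$. Since $2/p<1$,
$$\mathbb E_e\sup_f\frac1k\sum_jS_{I_j}(f)^2\le\frac1k\sum_j\frac{\mathbb E_eW_j^2}{j^2}\lesssim N^{2-2/p}k^{-2/p}+N.$$
Each bin count has mean at most $2m$, and the variances of the counts sum to at most $n\lesssim m^2$. Thus $\mathbb EN^2\lesssim m^2$, and (9) follows.

The regression estimator has integrated risk at most $s+n^{-1/2}$. The weighting estimator on the same bins has integrated risk $\lesssim r+n^{-2/5}$, by the comparison used in Section A.4.

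*Lower bound.* Take $a=h=1/2$ and $m=n/2$. Then $J_\pi(r,m)\ge\min(r,n^{-1/p})$.

If $J_\pi(r,m)<32r/\sqrt m$, this minimum is $\lesssim n^{-1/2}$, and Lemma 2 is enough. Otherwise Lemma 4 applies with $\varepsilon\gtrsim\min(r,s,n^{-1/p})$. Its two curves are at $L_2$ distance at least $\varepsilon\|g_{1/2}^2\|_2/20$. Combining this with Lemma 2 gives the result. ∎
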